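\documentclass[11pt]{article}
\usepackage[square,sort,numbers]{natbib}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\newcommand{\figref}[1]{Fig.~\ref{#1}}

\begin{document}

\title{Bandits meet Least Squares:\\ A Short Regret Proof for Cache Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the threads that share a cache run over and over, a good split of the cache can be learned from their hit rates. Glassner and Crammer proposed the UCB-RA algorithm for this task and stated, without proof, that its regret is $\widetilde{\mathcal O}(F(N,\beta)+T^{(1+\beta)/2})$. We prove this using H\"older's inequality, one telescoping sum and the Cauchy--Schwarz inequality. The proof needs neither a concentration inequality nor optimism. A few more lines remove the logarithm and give the leading term $2N^{1-\beta}T^{(1+\beta)/2}$, which for this algorithm has the right order in both $N$ and $T$.
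\end{abstract}

\section{Introduction}\label{sec:intro}

Picture a video pipeline that runs the same $N$ threads on every frame, with one cache to be split among them. Some threads gain a lot from extra memory and others gain little. The system can find out which are which only by trying allocations and watching the hit rates, and a thread that gets little memory reveals little about itself.

\citet{GC16} modelled this as a multi-armed bandit (MAB) problem, in which a fraction $m$ of the memory gives thread $i$ the expected hit rate $\gamma_i m^\beta$. Their algorithm UCB-RA adds a bonus $t^{-(1-\beta)/2}$ to a least-squares estimate of each $\gamma_i$, and allocates as if the result were the truth. Their main theorem \cite[Theorem~2]{GC16} bounds its regret over $T$ rounds by
\begin{equation}\label{eq:claim}
\widetilde{\mathcal O}\left(F(N,\beta)+T^{\frac{1+\beta}{2}}\right),\qquad F\text{ independent of }T .
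\end{equation}
They omit the proof, and we know of no published one.

The route suggested by their paper is to bound the estimation error in each round with Hoeffding's inequality and to treat the bonus as a confidence radius. This meets two obstacles. The allocations depend on past rewards, so the inequality for fixed weights does not apply. The bonus also ignores the data and the number of threads, so its validity as a confidence radius needs a separate argument.

We avoid both obstacles. The bonus guarantees every thread some memory, whatever the estimates are. The squared prediction errors of least squares have a logarithmic expected sum, whatever the allocations are. The Cauchy--Schwarz inequality joins these two facts into \eqref{eq:claim}. There are no confidence intervals, good events or union bounds.

\secref{sec:related} reviews earlier work and \secref{sec:setting} sets up the model. \secref{sec:algs} contains the algorithms and their analysis, and \secref{sec:discussion} concludes. The whole proof of \eqref{eq:claim} consists of Lemma~\ref{lem:holder}, Lemma~\ref{lem:ls} and Theorem~\ref{thm:main}. The other three theorems are supplements. They treat the explore-then-exploit algorithm of \cite{GC16}, the sharp dependence on $N$, and a high-probability version.

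\section{Related work}\label{sec:related}

\citet{ACF02} analyzed UCB1 by showing that its indices overestimate the true means with high probability. \citet{APS11} carried out this program for adaptively chosen regressors, using a self-normalized tail inequality. UCB-RA is modelled on UCB1, but our analysis never asks whether its indices are overestimates.

For resource allocation, \citet{LCS14} and \citet{DC18} studied rewards that grow linearly up to an unknown cut-off. \citet{FMP20} allowed concave rewards, with noisy gradients as feedback. \citet{MFPSP26} considered censored feedback; their RA-UCB is a different algorithm despite its name.

The closest complete analysis we know is that of \citet{BCCC25}, whose model includes the power functions used here. They obtain $\widetilde{\mathcal O}(N\sqrt T)$ regret in the worst case, and instance-dependent polylogarithmic regret for power functions with positive coefficients. Their proofs use a good event for the confidence bounds and, for the fast rate, a martingale Bernstein inequality and a stability estimate for the optimizer. However, their learner also observes which tasks were completed and builds its bonus from these counts, so their results do not cover UCB-RA.

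Our ingredients are known. The recursion in Lemma~\ref{lem:ls} is the scalar case of the one used by \citet{LW82}, and the logarithmic growth of the cumulative prediction error was studied by \citet{Wei87}. Bounding bandit regret by this error is the approach of \citet{FR20}. In particular, combining an exploration floor with Cauchy--Schwarz follows their analysis of $\epsilon$-greedy \cite{FR23}. Measuring squared error relative to the mean, as in Theorem~\ref{thm:sharp}, is familiar from first-order regret bounds \cite{FK21}. Our contribution is to analyze UCB-RA in this way, with its bonus acting as forced exploration.

\section{Problem Setting}\label{sec:setting}

An allocation is a vector $\vec m\in[0,1]^N$ with $\sum_i m_i\le1$. The exponent $\beta$ is known and shared by all threads, and $\vec\gamma\in[0,1]^N$ is unknown. In round $t$ the algorithm uses its past observations to choose an allocation $\vec m_t$. It then observes rewards $s_{t,i}\in[0,1]$ with
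\[
\E_t[s_{t,i}]=\gamma_i x_{t,i},\qquad x_{t,i}=m_{t,i}^\beta ,
\]
where $\E_t$ is the expectation given the rounds before $t$. The threads need not be independent. Since $s_{t,i}^2\le s_{t,i}$, the noise $z_{t,i}=s_{t,i}-\gamma_ix_{t,i}$ satisfies
\begin{equation}\label{eq:noise}
\E_t[z_{t,i}]=0,\qquad \E_t[z_{t,i}^2]\le\gamma_i .
\end{equation}
Write $\rho(\vec\gamma,\vec m)=\sum_i\gamma_im_i^\beta$. The instantaneous and cumulative regrets are
\[
R^{(t)}=\max_{\vec m}\rho(\vec\gamma,\vec m)-\rho(\vec\gamma,\vec m_t)\in[0,N],
\qquad \Reg=\sum_{t=1}^TR^{(t)} .
\]

The extreme values of $\beta$ are trivial for \eqref{eq:claim}. If $\beta=1$, every algorithm has $\Reg\le T$. If $\beta=0$, every positive allocation is optimal, so UCB-RA has no regret after its first $N$ rounds. From now on $0<\beta<1$ and $p=1/(1-\beta)$.

For $\vec u\in[0,\infty)^N$ define the allocation
\[
m_i(\vec u)=\frac{u_i^p}{\sum_ju_j^p},
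\]
with $m_i(\vec 0)=1/N$, and put $x_i^*=m_i(\vec\gamma)^\beta$. The first assertion below is \cite[Lemma~1]{GC16}, and we include its proof.

\begin{lemma}\label{lem:holder}
The allocation $\vec m(\vec u)$ maximizes $\rho(\vec u,\cdot)$, with value $\|\vec u\|_p$. If $\vec m_t=\vec m(\vec u)$, then
\begin{equation}\label{eq:greedy}
R^{(t)}\le\sum_i(u_i-\gamma_i)(x_{t,i}-x_i^*) .
\end{equation}
\end{lemma}

\begin{proof}
H\"older's inequality gives $\rho(\vec u,\vec m)\le\|\vec u\|_p(\sum_im_i)^\beta\le\|\vec u\|_p$, with equality at $\vec m(\vec u)$ because $1+p\beta=p$. Hence $\sum_iu_i(x_{t,i}-x_i^*)\ge0$. Add this sum to $R^{(t)}=\sum_i\gamma_i(x_i^*-x_{t,i})$.
\end{proof}

Taking $\vec u=(1,\dots,1)$ shows that every allocation satisfies $\sum_im_i^\beta\le N^{1-\beta}$.

\section{Algorithms}\label{sec:algs}

Both algorithms of \cite{GC16} use the least-squares estimate from the rounds played so far. We denote the estimate and its error by
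\[
\hat\gamma_{t,i}=\frac{\sum_{\tau<t}x_{\tau,i}s_{\tau,i}}{\sum_{\tau<t}x_{\tau,i}^2},
\qquad
\Delta_{t,i}=\hat\gamma_{t,i}-\gamma_i=\frac{\sum_{\tau<t}x_{\tau,i}z_{\tau,i}}{\sum_{\tau<t}x_{\tau,i}^2} .
\]

\paragraph{First explore, then exploit.}
The algorithm FETE splits the memory equally for $n=\xi T$ rounds, where $n\in\{1,\dots,T\}$. In all later rounds it plays $\vec m(\hat\gamma_{n+1,1},\dots,\hat\gamma_{n+1,N})$. The two bounds of \cite[Theorem~1]{GC16} are stated without a probability, and we prove them in the following sense. Nothing later depends on this result.

\begin{theorem}\label{thm:fete}
Let $\delta\in(0,1)$ and $\ell=\ln(2/\delta)$. FETE satisfies $\Reg\le\xi TN+N\sqrt{2T\ell/\xi}$, both in expectation and with probability at least $1-N\delta$. If $\xi=(\ell/(2T))^{1/3}$, then $\E[\Reg]\le2NT^{2/3}(\ell/2)^{1/3}$.
\end{theorem}

\begin{proof}
Let $a=N^{-\beta}$. Each exploration round costs at most $\|\vec\gamma\|_p\le aN$. By \eqref{eq:greedy}, each later round costs the same amount $R\le\sum_i\Delta_i(x_i-x_i^*)$, where $\Delta_i=\frac1{na}\sum_{t\le n}z_{t,i}$ and both $\sum_ix_i$ and $\sum_ix_i^*$ are at most $aN$.

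The Hoeffding--Azuma inequality \cite{Hoe63}, for martingale differences lying in intervals of length one, gives $\Pr[|\sum_{t\le n}z_{t,i}|>b]\le2e^{-2b^2/n}$. Take $b=\sqrt{n\ell/2}$. With probability at least $1-N\delta$ we get $R\le2aN\max_i|\Delta_i|\le N\sqrt{2\ell/n}$, as required.

For the expectation, AM--GM gives $\E_t[z_{t,i}^2]\le a\gamma_i(1-a\gamma_i)\le a(1-a/2)^2$. Since $\E[\Delta_i]=0$ and $\sum_ix_i^2\le aN$,
\[
\E[R]\le\E\sum_i\Delta_ix_i\le\Big(aN\sum_i\E[\Delta_i^2]\Big)^{1/2}\le\frac{(1-a/2)N}{\sqrt n} .
\]
Thus $\E[\Reg]\le a\xi TN+(1-a/2)N\sqrt{T/\xi}$, which implies the first bound as $2\ell\ge1$. For the stated $\xi$ we have $\sqrt{T/\xi}=\xi T\sqrt{2/\ell}\le2\xi T$, so $\E[\Reg]\le2\xi TN$.
\end{proof}

Substituting this $\xi$ into the high-probability bound gives the constant $3$. We claim the constant $2$ printed in \cite{GC16} only in expectation.

\paragraph{UCB-RA.}
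The main algorithm is shown in \figref{fig:ucbra}, with the bonus for which \eqref{eq:claim} is stated. Its initialization costs at most $N^2$, so we assume $T>N$. From here on, $\sum_t$ runs over $N<t\le T$.

\begin{figure}[t]
\begin{itemize}
\setlength{\itemsep}{0pt}
\item \textbf{Input:} $\beta$. Set $\eta=(1-\beta)/2$ and $e_t=t^{-\eta}$.
\item \textbf{For} $t=1,\dots,N$: give all the memory to thread $t$ and observe the rewards.
\item \textbf{For} $t=N+1,\dots,T$:
\begin{itemize}
\item set $u_{t,i}=\min\{1,\hat\gamma_{t,i}\}+e_t$ for every thread $i$;
\item play $\vec m_t=\vec m(\vec u_t)$ and observe the rewards.
\end{itemize}
\end{itemize}
\hrule
\caption{The UCB-RA algorithm of \citet{GC16}, who write $\widetilde\gamma_{t,i}$ for $u_{t,i}$.}
\label{fig:ucbra}
\end{figure}

We need one property of the estimator. It holds however the allocations after the initialization are chosen.

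\begin{lemma}\label{lem:ls}
For every thread $i$, \ $\E\sum_tx_{t,i}^2\Delta_{t,i}^2\le2\gamma_i\ln(eT)$.
\end{lemma}

\begin{proof}
Drop the index $i$. Let $S_t=\sum_{\tau\le t}x_\tau z_\tau$ and $V_t=\sum_{\tau\le t}x_\tau^2$, so that $\Delta_t=S_{t-1}/V_{t-1}$. After the initialization $V_N=1$ and $S_N$ is a single noise term. For $t>N$ we therefore have $r_t=V_{t-1}/V_t\in[\frac12,1]$. Expanding $S_t^2=(S_{t-1}+x_tz_t)^2$ gives
\[
\frac{S_t^2}{V_t}-\frac{S_{t-1}^2}{V_{t-1}}
=-r_tx_t^2\Delta_t^2+2r_tx_t\Delta_tz_t+\frac{x_t^2}{V_t}z_t^2 .
\]
Sum over $t$ and discard $S_T^2/V_T\ge0$:
\begin{equation}\label{eq:telescope}
\sum_tr_tx_t^2\Delta_t^2\le S_N^2+2\sum_tr_tx_t\Delta_tz_t+\sum_t\frac{x_t^2}{V_t}z_t^2 .
\end{equation}
The coefficients of $z_t$ and $z_t^2$ are bounded and are determined by the rounds before $t$. Also $\sum_tx_t^2/V_t\le\sum_t\ln(V_t/V_{t-1})\le\ln T$. By \eqref{eq:noise}, the right side of \eqref{eq:telescope} has expectation at most $\gamma+\gamma\ln T$. Finally use $r_t\ge\frac12$.
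\end{proof}

We can now prove \eqref{eq:claim}. Put $k=2p\beta=\beta/\eta$ and $A=2^kN^{2\beta}$, and note that $1-\eta=(1+\beta)/2$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $L=\ln(eT)$. For all $\vec\gamma$ and $T$, UCB-RA satisfies
\[
\E[\Reg]\le N^2+4N\sqrt{AL}\;T^{\frac{1+\beta}2}
\qquad\text{and}\qquad
\E[\Reg]\le F(N,\beta)+L\,T^{\frac{1+\beta}2},
\]
where $F$ depends only on $N$ and $\beta$.
\end{theorem}

\begin{proof}
Let $N<t\le T$. Rewards are nonnegative, so $e_T\le u_{t,i}\le2$ for all $i$. Hence $m_{t,i}\ge u_{t,i}^p/(2^pN)$, and
\begin{equation}\label{eq:floor}
x_{t,i}^2\ge\frac{u_{t,i}^k}{A}\ge\frac1{AT^\beta} .
\end{equation}
Lemma~\ref{lem:ls} now gives $\E\sum_t\Delta_{t,i}^2\le2ALT^\beta$, and Cauchy--Schwarz gives $\E\sum_t|\Delta_{t,i}|\le\sqrt{2AL}\,T^{1-\eta}$.

Clipping at $1$ does not increase the distance to $\gamma_i$, so \eqref{eq:greedy} yields $R^{(t)}\le\sum_i(e_t+|\Delta_{t,i}|)$. Since $\sum_te_t\le2T^{1-\eta}$,
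\[
\E[\Reg]\le N^2+N\big(2+\sqrt{2AL}\big)T^{1-\eta}\le N^2+4N\sqrt{AL}\,T^{1-\eta} .
\]
For the second bound take $F=N\exp(16N^2A)$. If $L\ge16N^2A$, it follows from the first. Otherwise $\Reg\le NT\le F$.
\end{proof}

The second bound is \eqref{eq:claim} in its strictest reading: it is uniform in $\vec\gamma$, and $\widetilde{\mathcal O}$ hides only the factor $\ln(eT)$.

\paragraph{Removing the logarithm.}
The last step above used the logarithm to absorb a constant, at the price of a very large $F$. This can be avoided by keeping the factor $\gamma_i$ in Lemma~\ref{lem:ls}.

\begin{theorem}\label{thm:sharp}
For all $\vec\gamma$ and $T$, UCB-RA satisfies
\[
\E[\Reg]\le F_1(N,\beta)+2N^{1-\beta}\,T^{\frac{1+\beta}2},
\]
where $F_1$ depends only on $N$ and $\beta$, and grows at most polynomially in $N$ for fixed $\beta$.
\end{theorem}

\begin{proof}
Let $\kappa=\max\{\beta,\eta\}$, so that $\kappa<\beta+\eta=1-\eta$. Fix $\theta\in(0,1]$, a thread and a round $N<t\le T$, and drop the indices. On $e_T\le u\le2$, the ratio $u^{1-k}/e_T$ is at most $2T^\eta$ if $k\le1$, and at most $T^\beta$ if $k>1$. By \eqref{eq:floor}, therefore, $u/e_T\le2AT^\kappa x^2$. Whenever $|\Delta|>\theta e_T$, we get
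\[
\gamma\le u+|\Delta|\le\frac{2u|\Delta|}{\theta e_T}\le\frac{4AT^\kappa}{\theta}\,x^2|\Delta| .
\]
For $\gamma>0$ it follows that $|\Delta|\le\theta e_T+4AT^\kappa x^2\Delta^2/(\theta\gamma)$ in every case, and Lemma~\ref{lem:ls} gives
\begin{equation}\label{eq:small}
\E\sum_t|\Delta_{t,i}|\le\theta\,T^{1-\eta}+\frac{8A}\theta\,T^\kappa\ln(eT) .
\end{equation}
This also holds for $\gamma_i=0$, since then the rewards and errors of thread $i$ vanish almost surely.

As $\sum_ix_{t,i}\le N^{1-\beta}$ and $\sum_ix_i^*\ge1$, \eqref{eq:greedy} gives $R^{(t)}\le(N^{1-\beta}-1)e_t+\sum_i|\Delta_{t,i}|$. Sum over $t$ and use \eqref{eq:small} with $\theta=1/N$:
\[
\E[\Reg]\le2N^{1-\beta}T^{1-\eta}+\Big[N^2+8AN^2T^\kappa\ln(eT)-T^{1-\eta}\Big] .
\]
Let $F_1$ be the supremum of the bracket over $T\ge1$. Because $\kappa<1-\eta$, it is finite and polynomially bounded in $N$.
\end{proof}

The leading term cannot be improved for UCB-RA, uniformly in $\vec\gamma$, by more than a factor depending on $\beta$. To see this, fix $\beta$ and an even $N$, and let $T\to\infty$. Give half of the threads $\gamma_i=e_T$ and the others $\gamma_i=0$. Since $\theta$ in \eqref{eq:small} is arbitrary, $\E\sum_t\sum_i|\Delta_{t,i}|=o(Te_T)$. So the expected number of rounds in which some $|\Delta_{t,i}|$ exceeds $e_T$ is $o(T)$. In every other round after the initialization, all the $u_{t,i}$ lie in $[e_t,3e_t]$, and the threads with $\gamma_i=0$ receive at least the fraction $c=1/(1+3^p)$ of the memory. By H\"older's inequality the expected reward is then at most $(1-c)^\beta\|\vec\gamma\|_p$. Hence
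\[
\E[\Reg]\ge(1-o(1))\big(1-(1-c)^\beta\big)(N/2)^{1-\beta}\,T^{\frac{1+\beta}2} .
\]

\paragraph{High probability.}
Inequality \eqref{eq:telescope} holds on every sample path, so it also gives a tail bound.

\begin{theorem}\label{thm:hp}
Let $\delta\in(0,1)$ and $L=\ln(eNT/\delta)$. With probability at least $1-\delta$, both bounds of Theorem~\ref{thm:main} hold for $\Reg$ itself, with this $L$.
\end{theorem}

\begin{proof}
Hoeffding's lemma \cite{Hoe63} states that $\E[e^{\lambda z}]\le e^{\lambda^2/8}$ for all real $\lambda$ if $z$ has mean zero and lies in an interval of length one. Fix a thread and put $y_t=r_tx_t\Delta_t$. Applying the lemma conditionally in each round gives $\E\exp\big(\sum_t(2y_tz_t-y_t^2/2)\big)\le1$. By Markov's inequality, with probability at least $1-\delta$, all $N$ threads satisfy
\[
2\sum_ty_tz_t\le\frac12\sum_ty_t^2+\ln(N/\delta) .
\]
Insert this in \eqref{eq:telescope}, and use $y_t^2\le r_tx_t^2\Delta_t^2$, $S_N^2\le1$ and $z_t^2\le1$. We get $\frac12\sum_tr_tx_t^2\Delta_t^2\le L$, so $\sum_tx_t^2\Delta_t^2\le4L$. By \eqref{eq:floor} and Cauchy--Schwarz, $\sum_t|\Delta_t|\le2\sqrt{AL}\,T^{1-\eta}$. Thus $\Reg\le N^2+N(2+2\sqrt{AL})T^{1-\eta}$, and both bounds follow as in Theorem~\ref{thm:main}.
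\end{proof}

\section{Discussion}\label{sec:discussion}

We proved the regret bound of \citet{GC16} for their unmodified algorithm, with no lower bound on the $\gamma_i$ and no independence between threads. The proof also explains the exponent. A bonus $t^{-\eta}$ costs about $T^{1-\eta}$ directly, and the memory it guarantees limits the cost of estimation to about $T^{1/2+p\beta\eta}$. The two exponents agree exactly when $\eta=(1-\beta)/2$.

Like the original theorem, our results concern a shared, known exponent and the deterministic bonus. Lemma~\ref{lem:ls} does not depend on the power law, so it may be useful for other allocation rules that guarantee each consumer a minimal share.

\end{document}
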